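# A Sharp Radius for Nyström Approximation of Indefinite Kernel Matrices in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric landmark selection for the Nyström method relies on one principle: if every data point lies within a small distance $\delta$ of a landmark, then the kernel matrix can be approximated well in every entry. For Lipschitz positive definite kernels this holds uniformly in the dimension. We locate the exact radius at which it breaks down for indefinite kernels, allowing the best possible core matrix.

Let $\kappa(x,y)=\varphi(x\cdot y)$ with $\varphi$ continuous, and let $(-\varrho,\varrho)$ be the largest interval on which $\varphi$ equals a power series about $0$. Consider data in a ball of radius $R$, in any dimension. If $R^2<\varrho$, an explicit core has entrywise error $O(\delta)$. If $R^2>\varrho$, there are datasets and landmarks with arbitrarily small $\delta$ for which every core has error above a fixed constant. For the sigmoid kernel $\tanh(x\cdot y+1)$ the critical radius is $(1+\pi^2/4)^{1/4}$. Radial kernels have an analogous threshold, under a regularity condition at the origin.

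Two further lower bounds hold for every choice of landmarks from the data. For the sigmoid kernel on a sufficiently large fixed ball, a dataset with a $\delta$-net of size $\delta^{-O(1)}$ can require $e^{1/\delta}$ landmarks for constant accuracy. For the ReLU and Epanechnikov kernels, there is a compact set in a fixed, large dimension on which no sequence of Nyström approximations converges uniformly.

## 1. Introduction

Let $X\subset\mathbb R^d$ be a set of $n$ points and let $\kappa$ be a real symmetric kernel. The Nyström method [16] avoids forming the dense matrix $K_{XX}$. It selects $m$ landmarks $S\subset X$ and uses
$$K_{XX}\approx K_{XS}MK_{SX}. \tag{1.1}$$
The classical *core* is $M=K_{SS}^+$. For indefinite kernels this choice can be unstable, and truncated or least-squares cores are used instead [1, 2, 10].

Cai, Nagy and Xi [1] asked whether (1.1) applies to indefinite kernels on high dimensional data, and what makes a landmark set good. They bounded the entrywise error in terms of the *fill distance*
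$$\delta_{X,S}=\max_{x\in X}\operatorname{dist}(x,S),$$
and designed a linear-time method that spreads the landmarks evenly. Their bound also contains $m$ and $\|K_{SS}^+\|$, so it need not tend to zero with $\delta_{X,S}$. Three questions remain.

- **Question 1.** For which indefinite kernels does a small fill distance guarantee a small entrywise error, regardless of the dimension?
- **Question 2.** For those kernels, which core attains the guarantee?
- **Question 3.** For the other kernels, can a better choice of landmarks repair the method?

Our contributions are as follows.

1. **A sharp critical radius.** For continuous dot-product kernels on a ball of radius $R$, the guarantee holds if $R^2<\varrho$ and fails for every core if $R^2>\varrho$ (Theorem 4.4). For radial kernels $\psi(|x-y|^2)$ that are regular at the origin, the threshold is determined by holomorphic extension of $\psi$ to the disc $|z-2R^2|<2R^2$ (Theorem 4.5). Of the three indefinite kernels tested in [1], the multiquadric and the thin plate spline satisfy the guarantee at every radius. The sigmoid does not, although it is real analytic.

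2. **A core with a dimension-free bound.** Below the threshold, truncating a generalized eigenproblem of order $m$ gives an error bound independent of $m$, $d$ and the conditioning of $K_{SS}$ (Theorem 3.1 and Corollary 3.2).

3. **Lower bounds for all landmark sets.** For the sigmoid kernel on a sufficiently large ball, the number of landmarks needed can be exponential in a power of the covering number (Theorem 5.3). For the ReLU and Epanechnikov kernels, uniform convergence can be impossible on a compact set in a fixed dimension (Theorem 5.4).

All lower bounds concern worst-case data, the entrywise norm, and landmarks taken from the data.

Section 2 reviews earlier work. Section 3 proves the upper bounds, and Section 4 shows that their range of radii is sharp. Section 5 treats arbitrary landmarks, and Section 6 concludes. We use the following notation.

- $|x|$ is the Euclidean norm. The spectral, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$.
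- $K_{IJ}=[\kappa(x,y)]_{x\in I,y\in J}$.
- $t_+=\max(t,0)$ and $\mathbf e(\theta)=e^{2\pi i\theta}$.
- Complex inner products are linear in the first argument.

## 2. Fill distance and the Nyström error: definite and indefinite cases

Define the error of the best core by
$$\mathcal E(X,S)=\inf_M\ \sup_{x,y\in X}|\kappa(x,y)-K_{xS}MK_{Sy}|.$$
A lower bound on $\mathcal E$ applies to every regularized or stabilized version of (1.1). Let
$$\omega(R,\delta)=\sup\mathcal E(X,S),$$
where the supremum runs over all $d$ and all finite $S\subset X\subset\{x\in\mathbb R^d:|x|\le R\}$ with $\delta_{X,S}\le\delta$. Define $\omega^\circ(R,\delta)\le\omega(R,\delta)$ in the same way for data on the sphere $|x|=R$. Both functions are nondecreasing in $\delta$. Question 1 asks when $\omega(R,\delta)\to0$.

For an $L$-Lipschitz positive definite kernel, Jeong, Townsend and Wang [8, Theorem 2.3] bound the error of the classical core by $4L\delta_{X,S}$. For an $L$-Lipschitz symmetric kernel, the bound in [1] is
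$$\sqrt2L\delta_{X,S}+2\sqrt mL\delta_{X,S}+m\|K_{SS}^+\|L^2\delta_{X,S}^2. \tag{2.1}$$
Skeleton approximations with suitably chosen rows and columns come within a factor $O(m)$ of the best rank-$m$ entrywise error [13, 15]. In high dimensions such factors overwhelm the decay of the fill distance. Other work on indefinite matrices concerns Kreĭn spaces [11, 12], random sketches [10], and efficient computation of a nearly optimal core in unitarily invariant norms [2].

Our proofs use several classical ideas.

- Schoenberg [14] characterized the dot-product kernels that are positive semidefinite on all spheres. He let the dimension tend to infinity in a harmonic expansion. Lemma 4.3 takes the same kind of limit, but its coefficient bounds come from the Nyström error rather than from positivity. The role of Taylor coefficients in high dimensional kernel matrices is also familiar from [4].
- Uniform approximation of a continuous kernel by products of its own sections is Mazur's Problem 153 in the Scottish Book. Grothendieck [7] showed that it is equivalent to the approximation problem, which Enflo [5] solved negatively. Section 5 uses the telescoping trace argument of Enflo and Davie [3]. Their counterexamples yield specially constructed kernels. Here the kernel is prescribed, and only the data may be chosen.
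- Section 5.2 inverts a scalar function through a power series feature map, a device due to Krivine [9].

## 3. Error estimates below the critical radius

We first treat kernels that have a positive semidefinite majorant.

**Theorem 3.1.** *Suppose $\kappa(x,y)=\langle\Phi(x),J\Phi(y)\rangle$, where $\Phi$ maps into a real Hilbert space, $J$ is self-adjoint and $\|J\|\le1$. Put $H(x,y)=\langle\Phi(x),\Phi(y)\rangle$. Let $a,b>0$ satisfy*
$$|\Phi(x)|\le a,\qquad \operatorname{dist}(\Phi(x),\operatorname{span}\Phi(S))\le b\qquad(x\in X).$$
*Solve $K_{SS}z_i=\lambda_iH_{SS}z_i$ with $z_i^TH_{SS}z_j=\delta_{ij}$, for $1\le i,j\le\operatorname{rank}H_{SS}$, and set*
$$M=\sum_{|\lambda_i|\ge b/a}\lambda_i^{-1}z_iz_i^T. \tag{3.1}$$
*Then $\|K_{XX}-K_{XS}MK_{SX}\|_{\max}\le4ab+b^2$.*

*Proof.* Let $P$ be the orthogonal projector onto $V=\operatorname{span}\Phi(S)$, and let $T=PJ|_V$. The vectors $\sum_sz_i(s)\Phi(s)$ form an orthonormal eigenbasis of $T$, with eigenvalues $\lambda_i$.

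Let $Q$ project onto the eigenvectors with $|\lambda_i|<b/a$. Let $T'$ vanish on these eigenvectors and invert $T$ on the others. Then
$$K_{xS}MK_{Sy}=\langle PJ\Phi(x),T'PJ\Phi(y)\rangle.$$
Write $\Phi(x)=p_x+e_x$ with $p_x=P\Phi(x)$, and put $r_x=PJe_x$. Then $PJ\Phi(x)=Tp_x+r_x$ and $|r_x|\le|e_x|\le b$. The error at $(x,y)$ equals
$$\langle p_x,TQp_y\rangle+\langle r_x,Qp_y\rangle+\langle Qp_x,r_y\rangle-\langle r_x,T'r_y\rangle+\langle e_x,Je_y\rangle.$$
Each of the first four terms has modulus at most $ab$, and the last at most $b^2$. ∎

For continuous $\varphi:\mathbb R\to\mathbb R$, define
$$\varrho(\varphi)=\sup\Big\{\rho\ge0:\ \varphi(t)=\sum_kc_kt^k\text{ on }(-\rho,\rho)\text{ for some }(c_k)\Big\}.$$

**Corollary 3.2.** *Let $\kappa(x,y)=\varphi(x\cdot y)$ and $R^2<\varrho(\varphi)$. For data in the ball of radius $R$, a core of the form (3.1) has entrywise error at most $C(\varphi,R)\,\delta_{X,S}$.*

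*Proof.* Choose $R^2<\rho<\varrho(\varphi)$ and $A>0$ with $|c_k|\le A\rho^{-k}$. Take
$$\Phi(x)=\bigoplus_k(A\rho^{-k})^{1/2}x^{\otimes k},$$
and let $J$ act on the $k$th summand as the scalar $c_k\rho^k/A$. Since $|x^{\otimes k}-y^{\otimes k}|\le kR^{k-1}|x-y|$, the map $\Phi$ is bounded and Lipschitz, with constants independent of $d$. Apply Theorem 3.1 with $b$ proportional to $\delta_{X,S}\le2R$. (If $S=X$, keep all nonzero $\lambda_i$.) ∎

Here $H(x,y)=A/(1-x\cdot y/\rho)$ is explicit. Given the landmarks and their fill distance, the factors in (1.1) cost $O(dmn+m^3)$ operations.

We next consider $\kappa(x,y)=\psi(|x-y|^2)$ with $\psi$ continuous on $[0,\infty)$. Put
$$D_R=\{z\in\mathbb C:|z-2R^2|<2R^2\}.$$
Let $R_*(\psi)$ be the supremum of the $R\ge0$ for which $\psi|_{(0,4R^2)}$ extends holomorphically to $D_R$.

Call $\psi$ *regular at the origin* if it extends holomorphically to a sector $\{0<|z|<\varepsilon,\ |\arg z|<\vartheta\}$ with $\pi/2<\vartheta<\pi$, and satisfies $|\psi(z)-\psi(0)|\le C|z|^\gamma$ there for some $\gamma>0$. Examples include functions analytic at $0$, the powers $t^\gamma$, and $t^\gamma\log t$.

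**Proposition 3.3.** *If $\psi$ is regular at the origin and $R<R_*(\psi)$, then $\omega(R,\delta)\to0$ as $\delta\to0$.*

*Proof.* On the ball of radius $R$ in $\ell^2$, consider the kernels $\langle\Phi(x),\Psi(y)\rangle$, where $\Phi,\Psi$ are bounded, uniformly continuous maps into a complex Hilbert space. Give them the norm $\inf(\sup|\Phi|\,\sup|\Psi|)$. Direct sums and tensor products show that they form a commutative Banach algebra under pointwise operations. Let $\mathcal A$ be the closed unital subalgebra generated by $|x|^2$, $|y|^2$ and $x\cdot y$.

A character of $\mathcal A$ sends these generators to some $\alpha,\beta\in[0,R^2]$ and $w\in\mathbb C$. For every $\epsilon>0$, the element
$$(|x|^2+\epsilon)^{-1/2}(|y|^2+\epsilon)^{-1/2}\,x\cdot y$$
has norm at most one. Hence $|w|\le\sqrt{\alpha\beta}$, and so $|\alpha+\beta-2w-2R^2|\le2R^2$. The spectrum of $q=|x-y|^2$ therefore lies in $\overline{D_R}$.

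The Gaussian kernels $e^{-sq}$, $s\ge0$, have norm one. Integrating them against $e^{sz}$ gives
$$\|(z-q)^{-1}\|_{\mathcal A}\le|\operatorname{Re}z|^{-1}\qquad(\operatorname{Re}z<0).$$

Choose $R<R'<R_*$. Let $\mathcal C$ bound the union of $D_{R'}$ and a slightly smaller sector whose half-angle still exceeds $\pi/2$. This contour meets $\overline{D_R}$ only at $0$, which it approaches along two rays in the left half-plane. Thus
$$\frac1{2\pi i}\oint_{\mathcal C}(\psi(z)-\psi(0))(z-q)^{-1}dz$$
converges absolutely in $\mathcal A$. By Cauchy's formula it equals $\kappa-\psi(0)$ pointwise, so $\kappa\in\mathcal A$.

Taking real parts and symmetrizing puts $\kappa$ in the form of Theorem 3.1, with the bounded, uniformly continuous feature map $(\Phi,\Psi)$. ∎

**Remark 3.4.** The order $\delta$ in Corollary 3.2 cannot be improved in general. Take $\varphi(t)=t-1$, $S=\{1\}$ and $X=\{1,1+\delta\}$. Then $K_{SS}=0$, and every core has error $\delta$ at $(1+\delta,1)$.

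## 4. The critical radius

We now show that the power series condition is necessary. The idea is to place data points close to the landmarks so that differences of kernel rows measure the core directly. Any accurate core then contains a block that has many singular values of order one, yet maps a large family of kernel rows to bounded vectors. This forces bounds on the coefficients of the Bernstein polynomials of $\varphi$.

In Sections 4.1 and 4.2, $R=1$ and $\kappa(x,y)=\varphi(x\cdot y)$, with $\varphi$ continuous on $[-1,1]$.

### 4.1. Constraints on an accurate core

Call $t_0$ a *steep point* if there are $\ell,h_0>0$ such that
$$|\varphi(t_0+h)-\varphi(t_0)|\ge\ell h\qquad(0\le h\le h_0).$$
By continuity, the increment has a fixed sign for $0<h\le h_0$.

**Lemma 4.1.** *Every interval on which $\varphi$ is not constant contains a steep point.*

*Proof.* Replacing $\varphi$ by $-\varphi$ if necessary, take $a<b$ in the interval with $\varphi(a)<\varphi(b)$. Choose $0<\ell<(\varphi(b)-\varphi(a))/(b-a)$. A minimizer of $\varphi(t)-\ell t$ on $[a,b]$ differs from $b$ and is steep. ∎

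**Lemma 4.2.** *Assume $\omega^\circ(1,\delta)\to0$. Let $t_0$ be steep, let $r>0$, and put $b=|t_0|+r$. Suppose $\varphi(\sigma s_0)\ne\varphi(\sigma)$ for some $\sigma\in\{\pm1\}$ and $b^2<s_0<1$.*

*Then there are $B,c_1>0$ with the following property. For all $p,N\ge1$ and all $\xi_1,\dots,\xi_N\in\{\pm1\}^p$, some $W\in\mathbb R^{N\times N}$ satisfies*
$$\|W\|\le B,\qquad\|W\|_F^2\ge c_1N,\qquad|WF_\zeta|\le B\quad\text{for all }\zeta\in\{\pm1\}^p, \tag{4.1}$$
*where $F_\zeta=\big(\varphi(t_0+r\,\zeta\cdot\xi_i/p)-\varphi(t_0)\big)_{i=1}^N$.*

*Proof.* Put $\gamma=|\varphi(\sigma)-\varphi(\sigma s_0)|$ and $A=\max|\varphi|$. Fix $\tau>0$ so small that, with $\beta=1-2\tau^2$,
$$b^2/\beta<s_0<\beta,\qquad\tau^2\le h_0,\qquad|\varphi(\sigma\beta)-\varphi(\sigma s_0)|\ge\gamma/2,$$
and $\omega^\circ(1,5\tau)<\min(1,\gamma/8)$. Let $J=\lceil\tau^{-2}\rceil$. These choices do not depend on $p$, $N$ or the $\xi_i$. Write $\bar\xi=\xi/\sqrt p$.

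*Step 1: the dataset.* We work in the orthogonal sum of

- the space $\mathbb R^{1+p}$;
- the span of orthonormal vectors $o$, $o'$ and $e_{i,k}$, for $i\le N$ and $k=1,2$;
- four copies $T_f$ of $\mathbb R^p\oplus\mathbb R^N$, indexed by $f=(\epsilon,k)\in\{\pm1\}\times\{1,2\}$.

For $0\le j<J$, define
$$x_{i,k}=\sqrt{b/\beta}\,\big(\sqrt{|t_0|},\sqrt r\,\bar\xi_i\big)+\sqrt{s_0-b^2/\beta}\;o+\sqrt{\beta-s_0}\;e_{i,k},$$
$$u_{\zeta,j}=\sqrt{\beta/b}\,\big(\operatorname{sgn}(t_0)\sqrt{|t_0|},\tfrac jJ\sqrt r\,\bar\zeta\big)+d_jo',$$
where $d_j\ge0$ makes $|u_{\zeta,j}|^2=\beta$. Then
$$|x_{i,k}|^2=\beta,\qquad x_{i,1}\cdot x_{i,2}=s_0,\qquad u_{\zeta,j}\cdot x_{i,k}=t_0+\tfrac jJ\,r\,\bar\zeta\cdot\bar\xi_i.$$

Let $e_i$ be the standard basis of $\mathbb R^N$. The landmark set $S$ consists of all points $\pm u_{\zeta,j}$ and the four families
$$y_{f,i}=\epsilon x_{i,k}+\tau(\bar\xi_i,e_i)_{T_f},\qquad f=(\epsilon,k).$$
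The dataset $X$ consists of $S$, the points $\pm x_{i,k}$, and the finitely many *probes* used in Step 2. Each probe has the form $\epsilon u_{\zeta,j}+w$ with $w\in T_f$ and $|w|\le\tau$. All squared norms lie in $[\beta,1]$, and $\delta_{X,S}\le\sqrt2\tau$.

To pass to the sphere, take two copies of $X$ and a separate copy of $S$. Bring each of these points to norm one by adding a multiple of its own new orthogonal direction. Inner products between distinct points do not change, and the copy of $S$ has fill distance at most $5\tau$. For any core, the residual between the two copies of $X$ is the original residual.

Hence some core $M$ for $(X,S)$ has error at most $\min(1,\gamma/8)$. Let $M_{ff'}$ denote its $N\times N$ block between families $f$ and $f'$.

*Step 2: upper bounds on the blocks.* For $\alpha\in\mathbb R^X$, call $K_{SX}\alpha$ a *response of cost* $\|\alpha\|_1$. Two responses $z,z'$ of costs $C,C'$ satisfy
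$$|z^TMz'|\le(A+1)CC'. \tag{4.2}$$

Every landmark outside family $f$ is orthogonal to $T_f$. The difference of the kernel columns at $\epsilon u_{\zeta,j}+w$ and $\epsilon u_{\zeta,j}$ is therefore supported on family $f$. We use two kinds of probes.

First take $w=\frac r{J\tau}(\bar\zeta,0)$. The response at $y_{f,i}$ is
$$\varphi\big(t_0+\tfrac{j+1}Jr\,\bar\zeta\cdot\bar\xi_i\big)-\varphi\big(t_0+\tfrac jJr\,\bar\zeta\cdot\bar\xi_i\big).$$
Summing over $j$ shows that $F_\zeta$, placed on family $f$, is a response of cost at most $2J$.

Next take $j=0$ and $w=(0,h)/\tau$ with $|h|\le\tau^2$. The response is $(\varphi(t_0+h_i)-\varphi(t_0))_i$. Let $v\ge0$ with $|v|\le1$. By steepness and the intermediate value theorem, we can choose $h_i\in[0,\tau^2v_i]$ so that the response is $\pm\ell\tau^2v$. Splitting into positive and negative parts shows that any unit vector on family $f$ is a response of cost at most $4/(\ell\tau^2)$. We include these probes for all $v$ in a finite $1/4$-net of the unit sphere of $\mathbb R^N$.

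Now (4.2) and the usual net estimates give
$$\|M_{ff'}\|\le B,\qquad|M_{ff'}F_\zeta|\le B,$$
where $B$ depends only on $A$, $\ell$ and $\tau$.

*Step 3: a lower bound on one block.* Let $\alpha_i=\mathbf 1_{x_{i,1}}-\mathbf 1_{x_{i,2}}$ and $\alpha_i'=\mathbf 1_{\sigma x_{i,1}}-\mathbf 1_{\sigma x_{i,2}}$. Then
$$|\alpha_i^TK_{XX}\alpha_i'|=2|\varphi(\sigma\beta)-\varphi(\sigma s_0)|\ge\gamma.$$
Their responses $z_i,z_i'$ therefore satisfy $|z_i^TMz_i'|\ge\gamma-4(\gamma/8)=\gamma/2$.

Only the four landmarks $y_{f,i}$ have a component along $e_{i,1}$ or $e_{i,2}$. Both responses are thus supported on these four landmarks, with entries of modulus at most $2A$. Consequently
$$\sum_{f,f'}|(M_{ff'})_{ii}|\ge\frac\gamma{8A^2}\qquad\text{for every }i.$$
One of the sixteen blocks, call it $W$, has $\sum_i|W_{ii}|\ge N\gamma/(128A^2)$. By the Cauchy–Schwarz inequality, it satisfies (4.1) with $c_1=(\gamma/(128A^2))^2$. ∎

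### 4.2. From the core to a power series

**Lemma 4.3.** *If the conclusion of Lemma 4.2 holds, then $t\mapsto\varphi(t_0+rt)$ equals a power series on $(-1,1)$.*

*Proof.* Expand the following symmetric function on $\{\pm1\}^p$ in the characters $\chi_E(x)=\prod_{l\in E}x_l$:
$$g(x)=\varphi\Big(t_0+\frac rp\sum_lx_l\Big)-\varphi(t_0)=\sum_{E\subset\{1,\dots,p\}}\hat g_{|E|}\,\chi_E(x).$$
Fix $k\le p$ and put $D=\binom pk$. We claim that $b_{k,p}=D\hat g_k$ is bounded uniformly in $k$ and $p$.

Let $\theta=(c_1/(2B^2))^2$. If $\theta D<1$, then $|b_{k,p}|\le2\max|\varphi|/\theta$. Otherwise put $N=\lfloor\theta D\rfloor\ge\theta D/2$, and consider
$$G_{ii'}=\frac1D\sum_{|E|=k}\chi_E(\xi_i)\chi_E(\xi_{i'}),\qquad 1\le i,i'\le N.$$
For independent uniform $\xi_i$, we have $\mathbb E\|G-I\|_F^2=N(N-1)/D$. Fix a choice with $\|G-I\|_F\le N/\sqrt D$, and let $W$ satisfy (4.1).

For uniform $\zeta$, orthogonality of the characters gives $\mathbb E\,F_\zeta F_\zeta^T\succeq\hat g_k^2DG$. Since $\|W^TW\|_F\le B^2\sqrt N$,
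$$B^2\ge\hat g_k^2D\operatorname{tr}(W^TWG)\ge\hat g_k^2DN\Big(c_1-B^2\sqrt{N/D}\Big)\ge\frac{c_1\theta}4\,b_{k,p}^2.$$
This proves the claim.

Now let the $x_l$ be independent signs with mean $t\in(-1,1)$. By the law of large numbers,
$$\sum_{k=0}^pb_{k,p}t^k=\mathbb E\,g(x)\longrightarrow\varphi(t_0+rt)-\varphi(t_0)\qquad(p\to\infty).$$
Pass to a subsequence on which every coefficient converges. The uniform bound allows us to take the limit term by term. ∎

### 4.3. The main theorems

**Theorem 4.4.** *Let $\kappa(x,y)=\varphi(x\cdot y)$ with $\varphi$ continuous, and let $R>0$.*

1. *If $R^2<\varrho(\varphi)$, then $\omega(R,\delta)\le C\delta$.*
2. *If $R^2>\varrho(\varphi)$, then $\omega(R,\delta)\ge\omega^\circ(R,\delta)\ge c>0$ for every $\delta>0$.*

*The constants depend only on $\varphi$ and $R$.*

*Proof.* Part 1 is Corollary 3.2. For part 2, rescale to $R=1$ and suppose $\omega^\circ(1,\delta)\to0$. We must show that $\varphi$ equals a power series on $(-1,1)$. We may assume that it is not constant there. Then
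$$s_*=\inf\{s\in[0,1]:\ \varphi\text{ is constant on each of }[s,1]\text{ and }[-1,-s]\}$$
is positive.

If $b^2<s_*$, numbers $s_0$ and $\sigma$ as in Lemma 4.2 exist. Lemmas 4.2 and 4.3 therefore show that, about every steep point $t_0$ with $|t_0|<\sqrt{s_*}$, the function $\varphi$ equals a power series on
$$|t-t_0|<\sqrt{s_*}-|t_0|. \tag{4.3}$$

Suppose $\varphi$ is not locally constant at $t_*\in(-1,1)$. Then $|t_*|\le s_*$, and hence $|t_*|<\sqrt{s_*}$. By Lemma 4.1 there are steep points arbitrarily close to $t_*$, so (4.3) shows that $\varphi$ is analytic at $t_*$.

Thus $\varphi$ is real analytic on $(-1,1)$. Being nonconstant, it is nowhere locally constant. It follows that $s_*=1$ and that there are steep points $t_0$ arbitrarily close to $0$. By (4.3), $\varphi$ equals its Taylor series about $0$ on $|t|<1-2|t_0|$. Let $t_0\to0$. ∎

**Theorem 4.5.** *Let $\kappa(x,y)=\psi(|x-y|^2)$ with $\psi$ continuous.*

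1. *If $R<R_*(\psi)$ and $\psi$ is regular at the origin, then $\omega(R,\delta)\to0$.*
2. *If $R>R_*(\psi)$, then $\omega(R,\delta)\ge c>0$ for every $\delta>0$.*

*Proof.* Part 1 is Proposition 3.3. On the sphere of radius $R$, we have $\kappa(x,y)=\varphi(x\cdot y)$ with $\varphi(t)=\psi(2R^2-2t)$. This function equals a power series on $(-R^2,R^2)$ exactly when $\psi$ extends holomorphically to $D_R$. Part 2 follows from the bound on $\omega^\circ$ in Theorem 4.4. ∎

### 4.4. Standard kernels and selection rules

The two theorems give the following values.

| Kernel | Critical radius |
|---|---|
| Sigmoid $\tanh(x\cdot y/\sigma+1)$, $\sigma>0$ | $\sigma^{1/2}(1+\pi^2/4)^{1/4}\approx1.365\,\sigma^{1/2}$ |
| Multiquadric and thin plate spline | $\infty$ |
| ReLU $(x\cdot y)_+$ | $0$ |
| Epanechnikov $(1-\lvert x-y\rvert^2)_+$ | $1/2$ |
| $1/(1+\lvert x-y\rvert^6)$ | $1/\sqrt2$ |

The sigmoid value comes from the poles at $t/\sigma=-1\pm i\pi/2$. The high dimensional experiments in [1] use $\sigma=R/2$ on standardized data with $d\ge8$, so that $R^2/\sigma=2R>5$. They lie above the threshold $R^2/\sigma\approx1.862$. This does not make those datasets hard. It shows that no dimension-free bound in terms of fill distance alone can account for accuracy on them.

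Common selection rules can produce the bad landmark sets.

**Corollary 4.6.** *In case 2 of Theorem 4.4 there is $c>0$ with the following property. For every $\delta>0$ and every sufficiently large $m$, there is a dataset $X'$ in the ball of radius $R$ on which $m$ uniformly sampled landmarks $S'$ satisfy*
$$\delta_{X',S'}\le\delta\quad\text{and}\quad\mathcal E(X',S')\ge c$$
*with probability at least $0.99$. The same holds for farthest point sampling from a uniformly random starting point.*

*Proof.* Fix $\sqrt{\varrho(\varphi)}<R'<R$. Choose $0<\delta_2\le\delta/2$ with $R'^2+\delta_2^2\le R^2$. Then choose $\delta_1>0$ with $4R\delta_1+\delta_1^2<\delta_2^2$. Theorem 4.4 gives $(X,S)$ in the ball of radius $R'$ with $\delta_{X,S}\le\delta_1$ and $\mathcal E(X,S)\ge c$.

Form $X'$ by adding, for each $s\in S$, $T\gg m$ *satellites* $s+\delta_2v$. Each satellite has its own new orthonormal direction $v$. On $X$, a satellite has the same kernel column as $s$. Hence $\mathcal E(X',S')\ge c$ whenever $S'$ consists of satellites.

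For large $m$ and then large $T$, uniform sampling draws only satellites, and at least one for each $s$, with probability at least $0.99$. The fill distance is then at most $2\delta_2$.

For farthest point sampling, let $x\in X$ be within $\delta_1$ of $s\in S$. Its squared distance to a chosen satellite of $s'$ is less than $|s-s'|^2+2\delta_2^2$. That quantity is the squared distance from any unused satellite of $s$ to the same chosen satellite. So a run that starts at a satellite selects only satellites. Since $|S|$ balls of radius $\delta_2$ cover $X'$, its fill distance after $m\ge|S|$ steps is at most $2\delta_2$ [6]. ∎

**Remark 4.7.** The sigmoid threshold depends on both the growing dimension and the entrywise norm. In a fixed dimension, Fourier expansion gives any smooth kernel a Lipschitz feature map on a ball. Theorem 3.1 then gives error $C_d\delta_{X,S}$, and Theorem 4.4 shows that $C_d$ must be unbounded above the threshold. In the normalized Frobenius norm there is no threshold. If $\kappa$ is $L$-Lipschitz and $\Pi$ is the orthogonal projector onto the range of $K_{XS}$, then $n^{-1}\|K_{XX}-\Pi K_{XX}\Pi\|_F\le2L\delta_{X,S}$.

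## 5. Lower bounds for every choice of landmarks

Section 4 uses particular landmark sets. To exclude all others, we construct a functional that annihilates every Nyström approximation under consideration but not the kernel.

### 5.1. A trace identity

Write $ab^*$ for the operator $z\mapsto\langle z,b\rangle a$.

**Lemma 5.1.** *Let $I_0,\dots,I_{J-1}$ be finite sets indexing vectors $a_\iota,b_\iota$ in a complex inner product space. Put*
$$T=\sum_{j<J}\operatorname*{avg}_{\iota\in I_j}a_\iota b_\iota^*.$$
*Suppose there are numbers $w_j>0$, complex measures $\lambda_\iota,\mu_\iota$ on $X$ of total variation at most one, and vectors $A(s),B(s)$ such that, for $\iota\in I_j$ and $s\in S$,*
$$\begin{gathered}\int\kappa(x,s)\,d\lambda_\iota(x)=w_j\langle a_\iota,B(s)\rangle,\qquad\int\kappa(s,y)\,d\mu_\iota(y)=w_j\langle A(s),b_\iota\rangle,\\ \iint\kappa\,d\lambda_\iota\,d\mu_\iota=w_j^2\langle a_\iota,b_\iota\rangle.\end{gathered} \tag{5.1}$$
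*If $TA(s)=0$ for all $s\in S$, then $\mathcal E(X,S)\ge|\operatorname{tr}T|\big/\sum_{j<J}w_j^{-2}$.*

*Proof.* Integrate the residual of a core $M$ against $\sum_jw_j^{-2}\operatorname{avg}_{\iota\in I_j}\lambda_\iota\otimes\mu_\iota$. The result is
$$\operatorname{tr}T-\sum_{s,s'}M_{ss'}\langle TA(s'),B(s)\rangle=\operatorname{tr}T.$$
The measure has total variation at most $\sum_jw_j^{-2}$. ∎

We need vectors for which $T$ telescopes while the inner products $\langle a_\iota,b_{\iota'}\rangle$ are small.

**The spaces.** Take coordinates $i=1,2,\dots$. Each either has one of eight colors or is uncolored. Start with sizes $q_{0,i}=1$, and pass from level $j$ to level $j+1$ by doubling the size of one coordinate $i_j$. Put
$$\Lambda_j=\prod_i\{0,\dots,q_{j,i}-1\},\qquad F_j=\mathbb C^{\Lambda_j}.$$
Regard the $F_j$ as mutually orthogonal, with projectors $\Pi_j$. For $r\in\{0,1\}$, let $\Theta_r:F_j\to F_{j+1}$ shift coordinate $i_j$ by $rq_{j,i_j}$. These two isometries have orthogonal, complementary ranges.

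**The vectors.** For a color $t$ and $\nu\in\Lambda_j$, define a tensor product $\phi_{t,\nu}\in F_j$. If coordinate $i$ has color $t$, its $i$th factor is the Fourier vector $(q^{-1/2}\mathbf e(\nu_ik/q))_k$ with $q=q_{j,i}$. Otherwise it is the standard vector $e_{\nu_i}$. For each $t$, these vectors form an orthonormal basis.

Even levels use colors 1–4, and odd levels use colors 5–8. Label each group of four colors bijectively by pairs $(r(t),\sigma(t))\in\{0,1\}\times\{\pm1\}$. Let $I_j$ consist of the pairs $\iota=(t,\nu)$ at level $j$, and set
$$a_\iota=\phi_{t,\nu}+\sigma(t)\Theta_{r(t)}\phi_{t,\nu},\qquad b_\iota=\phi_{t,\nu}-\sigma(t)\Theta_{r(t)}\phi_{t,\nu}.$$
At level $0$, omit the first summand in both vectors. Averaging over $\nu$ and then over $t$ cancels the mixed terms:
$$\operatorname*{avg}_{\iota\in I_j}a_\iota b_\iota^*=\frac{\Pi_j}{\dim F_j}-\frac{\Pi_{j+1}}{\dim F_{j+1}}, \tag{5.2}$$
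with the first term absent for $j=0$. Thus $T=-\Pi_J/\dim F_J$ and $\operatorname{tr}T=-1$.

**Lemma 5.2.** *Let $\iota=(t,\nu)\in I_j$ and $\iota'=(t',\nu')\in I_{j'}$. If $|j-j'|\ge2$, then $\langle a_\iota,b_{\iota'}\rangle=0$. Otherwise*
$$\langle a_\iota,b_{\iota'}\rangle=\gamma\prod_iB_i,\qquad|\gamma|\le4\prod_{i\text{ of color }t\text{ or }t'}q_{j,i}^{-1/2},$$
*where $\gamma\in\mathbb R$ depends only on $j,j',t,t'$.*

*If $t\ne t'$ and $i$ has color $t$ or $t'$, then $B_i=\mathbf e(\pm\nu_i\nu_i'/q_{j,i})$. Otherwise $B_i=\mathbf 1[\nu_i=\nu_i']$. The only exception is the doubled coordinate when $j\ne j'$. For $j'=j+1$, $i=i_j$, $q=q_{j,i}$ and $r=r(t)$, its factor is*
$$\mathbf e(\nu_i\nu_i'/q)\,\mathbf 1[\lfloor\nu_i'/q\rfloor=r],\qquad\mathbf e\big(-(\nu_i+rq)\nu_i'/(2q)\big),\qquad\text{or}\qquad\mathbf 1[\nu_i'=\nu_i+rq],$$
*according as $i$ has color $t$, color $t'$, or neither. For $j=j'+1$, exchange the two indices and conjugate.*

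*Proof.* If $j=j'\ge1$, the inner product is
$$\big(1-\sigma(t)\sigma(t')\mathbf 1[r(t)=r(t')]\big)\langle\phi_{t,\nu},\phi_{t',\nu'}\rangle,$$
which vanishes for $t=t'$. If $j=j'=0$, it is $0$ or $\pm1$. If $j'=j+1$, it is $\sigma(t)\langle\Theta_{r(t)}\phi_{t,\nu},\phi_{t',\nu'}\rangle$, and $t\ne t'$. The case $j=j'+1$ is the same up to sign and conjugation. In each case, evaluate the tensor product factor by factor. ∎

### 5.2. The sigmoid kernel

**Theorem 5.3.** *Let $\kappa(x,y)=\tanh(x\cdot y+1)$. There are absolute constants $R_0,C,c>0$ such that, for every sufficiently small $\delta$, some finite dataset $X$ in a ball of radius $R_0$, in a dimension depending on $\delta$, has both of these properties.*

1. *Some subset of at most $\delta^{-C}$ points has fill distance at most $\delta$.*
2. *Every $S\subset X$ with $|S|\le e^{1/\delta}$ has $\mathcal E(X,S)\ge c$.*

By property 1, rounding to the net gives a matrix of rank at most $\delta^{-C}$ that is within $2R_0\delta$ of $K_{XX}$ in every entry. The obstruction therefore comes from the form (1.1).

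*Proof.* Let $P$ be a large even integer and put $J=P+\lfloor2^{P/10}\rfloor$. Take $i_j=j+1$. Color the first $P$ coordinates cyclically and leave the others uncolored. Write $\bar j=\min(j,P)$. Lemma 5.2 gives $B_i\in\{0,\pm1\}$ and $|\gamma|\le8\cdot2^{-\bar j/8}$.

*Step 1: a scalar estimate.* For even $k\ge2$ and independent uniform signs $\epsilon_0,\dots,\epsilon_k$, put
$$\Psi_k(\lambda)=\mathbb E\Big[\epsilon_0\cdots\epsilon_k\tanh\Big(\lambda\epsilon_0+\frac\eta k\sum_{i=1}^k\epsilon_i\Big)\Big].$$
The formula $\tanh x=\int_0^\infty\sin(sx)/\sinh(\pi s/2)\,ds$ gives
$$\Psi_k(\lambda)=(-1)^{k/2}\int_0^\infty\frac{\sin^k(s\eta/k)\sin(s\lambda)}{\sinh(\pi s/2)}\,ds.$$
The integrand for $|\Psi_k'(0)|$ is nonnegative. Restrict it to a fixed short range of $s\eta/k$ ending at $\pi/2$, on which the sine is at least $2^{-1/200}$. For a sufficiently large absolute constant $\eta$, this gives
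$$|\Psi_k'(0)|\ge c\,2^{-k/200}e^{-\pi^2k/(4\eta)}\ge c\,2^{-k/100}.$$
Also $|\Psi_k(\lambda)-\Psi_k'(0)\lambda|\le C|\lambda|^3$, uniformly in $k$. Hence, on $|\lambda|\le2^{-k/200}$, the odd function $\Psi_k$ takes every value of modulus at most $c_22^{-k/50}$.

*Step 2: inner products between row and column points.* An absolute integer $\ell$ will be fixed in Step 3, and we take $P\ge2\ell$. Put $w_j=c_32^{\bar j/20}$. For $|j-j'|\le1$, put
$$k=\min\big(P,\ 2\lceil\max(j,j')/2\rceil+2\ell\big).$$
Then $2\ell\le k\le\bar j+2\ell+2$ and $w_jw_{j'}|\gamma|\le Cc_3^22^{-\bar j/40}$. For small $c_3$, Step 1 provides $\lambda=\lambda(j,j',t,t')$ with
$$\Psi_k(\lambda)=w_jw_{j'}\gamma,\qquad|\lambda|\le2^{-k/200}.$$

Row and column points are both indexed by $\pi=(\iota,h)$, where $\iota$ has level less than $J$ and $h\in\{\pm1\}^{P+1}$. For $|j-j'|\le1$, define
$$G(\pi,\pi')=\frac\eta k\sum_{i\le k}h_ih_i'B_i+\lambda\Big(\prod_{i>P}B_i\Big)\prod_{i=k+1}^{P+1}h_ih_i'. \tag{5.3}$$
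For $|j-j'|\ge2$ put $G=0$, unless $j,j'\ge P$. In that case keep the first term, with $k=P$ and the nonexceptional factors $B_i$ of Lemma 5.2.

Let $\chi(h)=\prod_ih_i$. For all pairs of levels,
$$\mathbb E_h[\chi(h)\tanh G(\pi,\pi')]=\chi(h')\,w_jw_{j'}\langle a_\iota,b_{\iota'}\rangle. \tag{5.4}$$
Indeed, if $|j-j'|\ge2$ or some $B_i$ vanishes, then $G$ is independent of one of the signs $h_i$, and both sides are zero. Otherwise substitute $\epsilon_i=h_ih_i'B_i$ and $\epsilon_0=\prod_{i>k}h_ih_i'$, noting that $B_i=1$ for $k<i\le P$. The analogous identity holds for the average over $h'$.

We now factor $G$, giving each block its own coordinates.

For the first term, merge all levels above $P$ into one group. The term is then block tridiagonal. Within a block, $B_i$ depends on the row only through $(t,\nu_i)$, which takes at most 16 values. Each block is therefore a matrix of inner products of vectors of length at most $4\sqrt\eta$.

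The second term is block tridiagonal in the levels. The product $\prod_{i>P}B_i$ tests equality of two binary words, so it is an inner product of standard basis vectors. Each block factors with lengths $O(\max|\lambda|^{1/2})$.

After adding one constant coordinate, we obtain
$$G(\pi,\pi')-1=f(\pi)\cdot g(\pi'),\qquad|f|^2,|g|^2\le C_0,$$
where $C_0$ depends only on $\eta$. These vectors have two further properties.

- **(a)** As a function of $h$, each coordinate is a multiple of $1$, of a single $h_i$, or of $\prod_{i>k}h_i$ with $k\ge2\ell$.
- **(b)** At levels above $P$, they are determined by $(t,\nu_1,\dots,\nu_P,h)$ up to an error $O(2^{-P/400})$.

*Step 3: inner products within each side.* Fix $\ell\ge8C_0$ and let $Q(s)=1-\varepsilon(1-s/(2C_0))^\ell$. The function $Z(s)=\operatorname{artanh}Q(s)-1-s$ equals
$$\frac12\log\frac2\varepsilon-1-s-\frac\ell2\log\Big(1-\frac s{2C_0}\Big)+\frac12\log\Big(1-\frac\varepsilon2\Big(1-\frac s{2C_0}\Big)^\ell\Big).$$
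Without the last term, the coefficient of $s^i$ is at least $\frac\ell{4i}(2C_0)^{-i}$ for $i\ge1$. By Cauchy's estimate on $|s|=4C_0$, the last term has coefficients $O(\varepsilon)(4C_0)^{-i}$. For a small absolute $\varepsilon>0$, all coefficients of $Z$ are therefore nonnegative, and its radius of convergence is $2C_0$.

As in Corollary 3.2, it follows that $Z(f\cdot f')=\langle z(f),z(f')\rangle$ for a bounded Lipschitz map $z$ on $\{|f|^2\le C_0\}$. Let $X$ consist of the points
$$x(\pi)=\big(f(\pi),z(f(\pi)),0\big),\qquad y(\pi)=\big(g(\pi),0,z(g(\pi))\big).$$
They span a finite dimensional space and lie in a ball of absolute radius $R_0$.

We have $\kappa(x(\pi),y(\pi'))=\tanh G(\pi,\pi')$. Between two row points, the kernel is the polynomial $Q(f\cdot f')$ of degree $\ell$. By (a), a product of at most $\ell$ coordinates is independent of at least one of $h_1,\dots,h_{2\ell}$. Averaging against $\chi(h)$ therefore annihilates this polynomial. The same holds between two column points.

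Take $\lambda_\iota=\mathbb E_h\,\chi(h)\delta_{x(\iota,h)}$ and $\mu_\iota=\mathbb E_h\,\chi(h)\delta_{y(\iota,h)}$. By (5.4), the identities (5.1) hold with
$$A(x(\pi))=\chi(h)w_ja_\iota,\qquad B(y(\pi))=\chi(h)w_jb_\iota,\qquad A(y(\pi))=B(x(\pi))=0.$$

*Step 4: an unused branch.* The component of each $A(s)$ in $F_J$ is supported on a single value of the word formed by coordinates $P+1,\dots,J$. If $|S|<2^{J-P}$, some word $(v_{P+1},\dots,v_J)$ is unused.

For $j\ge P$, restrict $I_j$ to the indices with $\nu_i=v_i$ for $P<i\le j$ and $r(t)=v_{j+1}$. Restrict $F_j$ to the corresponding subspace. Both signs $\sigma$ remain, so (5.2) still holds. The resulting $T$ has trace $-1$ and annihilates every $A(s)$. Moreover,
$$\sum_{j<J}w_j^{-2}\le C\big(1+(J-P)2^{-P/10}\big)\le2C.$$
Lemma 5.1 gives $\mathcal E(X,S)\ge c$.

Finally, levels $0,\dots,P$ contain $O(4^P)$ points. By (b), the remaining points form $O(4^P)$ clusters of diameter at most $C_12^{-P/400}$. Choose the least even $P$ for which this is at most $\delta$. The net then has $O(\delta^{-800})$ points, while $J-P\ge c\,\delta^{-40}$. Both assertions follow for small $\delta$. ∎

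### 5.3. The ReLU and Epanechnikov kernels

For these two kernels, infinitely many levels fit into a fixed dimension.

**Theorem 5.4.** *There are $d\in\mathbb N$, $c>0$ and an infinite compact set $X\subset\mathbb R^d$ such that, for both $\kappa(x,y)=(x\cdot y)_+$ and $\kappa(x,y)=(1-|x-y|^2)_+$,*
$$\mathcal E(X,S)\ge c\qquad\text{for every finite }S\subset X.$$

*Proof.* We place $X$ on the sphere $|x|^2=1/2$, where the second kernel is twice the first. It suffices to treat the first.

Use 96 coordinates, twelve of each color, and double them cyclically. Put $q_j=2^{\lfloor j/96\rfloor}$. For levels $j,j'$, write $q=q_j$, $q'=q_{j'}$ and $q_*=\min(q,q')$.

The *type* of $\iota=(t,\nu)$ records $t$ and the half of its range in which each $\nu_i$ lies. There are finitely many types. For $|j-j'|\le1$, Lemma 5.2 gives
$$\langle a_\iota,b_{\iota'}\rangle=\gamma_0\,\mathbf 1[N=0]\,\mathbf e(\theta).$$
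For fixed levels and types:

- $\gamma_0$ is a constant with $0\le\gamma_0\le Cq^{-12}$;
- $N$ is a sum of squares of integer affine forms in $(\nu,\nu')$;
- $\theta$ is affine in each of $\nu$ and $\nu'$.

In the variables $\nu/q$ and $\nu'/q'$, the coefficients of $N$ are $O(q^2)$ and those of $\theta$ are $O(q)$. Fix an integer $L$ such that $Lq_*\ge|\theta|+q+q'+1$ in all cases.

*Step 1: producing the phases.* Index points by $\pi=(\iota,\alpha,k,\epsilon)$, with $\alpha\in[0,q]$, $k\in\mathbb Z_{2L+1}$ and $\epsilon=\pm1$. Let $[k-k']$ be the representative in $[-L,L]$. For $|j-j'|\le1$, put
$$z=\theta+\alpha-\alpha'+q_*[k-k'],$$
$$G_0(\pi,\pi')=\gamma_0q_*(qq')^{11/2}\Big(\frac1{16}-z^2-N-1+\epsilon\epsilon'\Big).$$
The prefactor is bounded. The positive part of $G_0$ vanishes unless $N=0$ and $\epsilon=\epsilon'$.

As $\alpha$ and $k$ vary, $z$ covers almost every point of $[-1/4,1/4]$ exactly $q/q_*$ times. Since $q_*$ is an integer, $\mathbf e(-\alpha)=\mathbf e(\theta-\alpha'-z)$. Uniform averaging therefore gives
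$$\mathbb E_{\alpha,k,\epsilon}\big[\epsilon\,\mathbf e(-\alpha)(G_0)_+\big]=c_4(qq')^{11/2}\,\epsilon'\mathbf e(-\alpha')\,\langle a_\iota,b_{\iota'}\rangle, \tag{5.5}$$
where
$$c_4=\frac1{2(2L+1)}\int\Big(\frac1{16}-z^2\Big)_+\cos(2\pi z)\,dz>0.$$
Averaging instead against $\epsilon'\mathbf e(\alpha')$ over the primed variables gives the same expression, with $\epsilon\,\mathbf e(\alpha)$ in place of $\epsilon'\mathbf e(-\alpha')$.

*Step 2: a fixed dimension.* Fix $\pi$, the level $j'$, the type of $\iota'$, and $k'$. Then $G_0$ is a linear combination of $\epsilon'$ and the monomials of degree at most two in $(\nu'/q',\alpha'/q')$. Its coefficients are $O(q^2)$.

Reserve one block of coordinates for each triple consisting of $j'\bmod3$, a type, and $k'$. Let $g_0(\pi')$ hold $\epsilon'$ and these monomials in its own block, and zeros elsewhere. Let $f_0(\pi)$ hold the coefficients in every block. Here $j'$ is the member of $\{j-1,j,j+1\}$ with the given residue, and the block is zero if $j'=-1$.

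These vectors have a fixed dimension and lengths $O(q^2)$ and $O(1)$, respectively for $f_0$ and $g_0$. They satisfy $f_0\cdot g_0=G_0$ whenever $|j-j'|\le1$.

To remove the other pairs of levels, let $\vartheta=2^{-1/96}$, $\tau_j=\vartheta^j$, and
$$Q(\tau,\tau')=\big[(\tau-\tau')(\tau-\vartheta\tau')(\vartheta\tau-\tau')\big]^2.$$
Then $Q(\tau_j,\tau_{j'})$ vanishes for $|j-j'|\le1$. Otherwise it is at least $c\max(\tau_j,\tau_{j'})^6\ge c'(qq')^{-3}$. For small $c_5>0$, the function
$$G=c_5(qq')^{-5}f_0\cdot g_0-Q(\tau_j,\tau_{j'})$$
is thus nonpositive whenever $|j-j'|\ge2$.

Scale $f_0$ by $q^{-5}$ and $g_0$ by $q'^{-5}$, and append coordinates for the polynomial $Q$. After a constant rescaling, we obtain vectors of fixed dimension with
$$f(\pi)\cdot g(\pi')=c_6G(\pi,\pi'),\qquad c_6>0,\qquad|f|,|g|\le1/4.$$
Define
$$x(\pi)=\Big(f,\sqrt{\tfrac12-|f|^2},0\Big),\qquad y(\pi)=\Big(g,0,\sqrt{\tfrac12-|g|^2}\Big).$$
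Each level gives a compact set. As $j\to\infty$, the row points converge to a single point $x_\infty$ and the column points to a single point $y_\infty$. Let $X$ consist of all these points, including the two limits. It is compact.

*Step 3: the trace identity.* Take
$$\lambda_\iota=\mathbb E\,\epsilon\,\mathbf e(-\alpha)\delta_{x(\pi)},\qquad\mu_\iota=\mathbb E\,\epsilon\,\mathbf e(\alpha)\delta_{y(\pi)},$$
with the averages over $(\alpha,k,\epsilon)$.

Two points on the same side have inner product at least $3/8$, so the kernel is bilinear there. Every coordinate of $x(\pi)$ and $y(\pi)$ is independent of $\epsilon$ or independent of $\alpha$. In particular, the square roots are independent of $\epsilon$. Hence $\lambda_\iota$ annihilates $\kappa(\cdot,s)$ for every row point $s$, including $x_\infty$. Likewise, $\mu_\iota$ annihilates it for every column point, including $y_\infty$. The kernel between a limit point and the opposite side vanishes, because $Q\ge0$.

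Together with (5.5), this proves (5.1) with $w_j=(c_4c_5c_6q_j)^{1/2}$ and
$$A(x(\pi))=\epsilon\,\mathbf e(\alpha)w_ja_\iota,\qquad B(y(\pi))=\epsilon\,\mathbf e(\alpha)w_jb_\iota.$$
All other values of $A$ and $B$ are zero.

Given a finite $S$, choose $J$ so large that every $A(s)$ is orthogonal to $F_J$. Lemma 5.1 gives
$$\mathcal E(X,S)\ge\Big(\sum_{j\ge0}w_j^{-2}\Big)^{-1}=\frac{c_4c_5c_6}{192}>0.\qquad∎$$

## 6. Conclusion

For continuous dot-product kernels, and for radial kernels that are regular at the origin, there is a sharp radius up to which fill distance controls the entrywise Nyström error in all dimensions. Below it, the kernel is a difference of positive semidefinite kernels with uniformly continuous feature maps, and the core (3.1) removes the extra factors in (2.1). Above it, no core gives such a guarantee. For the sigmoid kernel on a large ball, and for the ReLU and Epanechnikov kernels, there are also obstructions that no landmark selection rule avoids.

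We have not determined the behavior exactly at the critical radius. The radius in Theorem 5.3 and the dimension in Theorem 5.4 are large and have not been optimized. In particular, we do not know whether Theorem 5.3 holds at every radius above $(1+\pi^2/4)^{1/4}$.
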